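# Learning Languages with One Error from Positive Data and Bounded Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber proved that a behaviourally correct learner which receives negative counterexamples can learn all recursively enumerable languages with one error. In this paper we determine what one error achieves when the teacher searches for counterexamples only up to a bound. The bound may be any monotone, unbounded, recursive function of the largest datum seen and of time. We show that a class is learnable with one error iff its finite members lie in a $\Sigma_2$ family of finite sets containing, for each infinite member, only finitely many subsets that the teacher cannot tell from it. The same condition characterizes learning with any finite number of errors, and exact syntactic learning with an oracle for the halting problem. The theorem of Jain and Kinber is a case in which the condition is vacuous. Both problems left open in their paper are solved: the error hierarchy for bounded counterexamples collapses at one error, and $\mathbf{TxtBc}^*\subseteq\mathbf{BNCBc}^1$. Moreover, our learner needs only yes/no answers, and only in an arbitrarily sparse recursive set of rounds. Any fraction below one half of these answers may be false, and in the remaining rounds the learner converges to a single correct grammar.

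## 1 Introduction

A basic problem in the theory of language learning is how much negative information a learner needs. In Gold's model [Gol67], the learner reads either a text, which lists the members of the target language, or an informant, which classifies every string. It must converge to a grammar for the target. A *behaviourally correct* learner [Bār74,CS83,CL82] may change its grammar forever, provided that almost all of its grammars are correct up to a permitted number of errors. With a fixed finite number of errors, even informants do not suffice to learn the class $\mathcal E$ of all recursively enumerable languages.

Jain and Kinber [JK08] combined texts with the subset queries of Angluin [Ang88]: when a conjecture generates a string outside the target, a teacher exhibits such a string. Their Theorem 52 states that $\mathcal E\in\mathbf{NCBc}^1$. That is, with this teacher, $\mathcal E$ is behaviourally correctly learnable with one error. The teacher has to inspect the whole infinite domain in every round. On every target other than the set of all strings, almost all conjectures of the learner constructed there are wrong.

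The same paper considers a teacher who looks no further than the largest datum seen so far (the model **BNC**). Then $\mathcal E$ is not learnable. One error was shown to suffice for the class of all infinite r.e. languages, and for the classes in $\mathbf{TxtBc}^n$ and $\mathbf{TxtEx}^*$ [JK08, Theorems 55, 57, 58]. The learnable classes were characterized for *non-recursive* learners [JK08, Theorems 33–36]. Two questions were left open: whether the hierarchy $\mathbf{BNCBc}^n$ is strict, and whether $\mathbf{TxtBc}^*\subseteq\mathbf{BNCBc}^1$.

Later work has treated a limited number of queries or short counterexamples [JK06,JK07a], iterative and automatic learners [JK07b,JKS17], and bounded counterexamples in program synthesis [JS17]. Connections between queries and the halting oracle, for learners that output one conjecture, appear in [LZ04,JLZ07]. We know of no earlier answer to either question.

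Our aim is to replace the theorem $\mathcal E\in\mathbf{NCBc}^1$ by an exact description of learning with one error, valid for all these bounds at once. Three ideas come from [JK08]. The first is to encode an undecidable question by a deliberate error (Theorem 52 there). The second is that initial segments of an infinite language are the obstacle to learning (Theorems 33–36). The third is to use the size of another learner's conjectures to recognize finite targets (Theorem 57). We also use locking sequences [BB75], and our condition is related to Angluin's tell-tale sets [Ang80]. The new step is to compress an arbitrary successful learner into a $\Sigma_2$ family of finite sets, and to show that this family is all that a learner with one error needs.

Section 2 fixes notation. In Section 3 we describe the teacher by a *horizon* $h(m,n)$, the bound on counterexamples in round $n$ when the largest datum is $m$. In Section 4 we introduce our condition, the existence of a $\Sigma_2$ *cover*, and prove that it is necessary.

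Section 5 contains the main result (Theorem 12). For every unbounded horizon, having a $\Sigma_2$ cover is equivalent to learnability with one error, to learnability with finitely many errors, and to exact learnability with the halting oracle. It follows that a single learner learns $\mathcal E$ from any teacher whose bound tends to infinity, however slowly, even if the answers are rare and often false (Corollary 13). The two open questions are answered in Corollary 14. We also find exactly the horizons for which $\mathcal E$ is learnable (Theorem 16).

Section 6 shows that these results are sharp. The deliberate error must occur infinitely often, and the error hierarchy is infinite for every bounded horizon. The fraction one half of false answers cannot be reached, and no other level of the arithmetical hierarchy can replace $\Sigma_2$.

## 2 Notation and Preliminaries

We follow [Rog67] for recursion theory. Let $N=\{0,1,2,\ldots\}$. For $b\in N\cup\{\infty\}$, let $[0,b]=\{x\in N\mid x\le b\}$. We put $\max(\emptyset)=0$. "Almost all" means all but finitely many. We write $X=^aY$ if $X$ and $Y$ differ in at most $a$ elements, and $X=^*Y$ if they differ in finitely many. The recursive pairing function $\langle\cdot,\cdot\rangle$ is increasing in both arguments.

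Fix an acceptable programming system $\varphi$ with step-counting functions $\Phi_i$. The domain of $\varphi_i$ is $W_i$, and $i$ is a *grammar* for $W_i$. Let $W_{i,s}=\{x<s\mid\Phi_i(x)<s\}$. Throughout, $L$ is a member and $\mathcal L$ a subclass of $\mathcal E=\{W_i\mid i\in N\}$. Every $L$ has infinitely many grammars. We put $L^+=L\cup\{\min(N-L)\}$ for $L\ne N$, and $N^+=N$.

FIN is the class of finite sets, and $\mathrm{INIT}=\{[0,k]\mid k\in N\}$. Finite sets are given by canonical indices, and the arithmetical complexity of a family of finite sets refers to these indices. By $\mathrm{gram}(D)$ we denote a grammar for $D\in\mathrm{FIN}$ computed from $D$.

The halting problem is $K$, and its jump is $K'$. A set is $\Sigma_2$ iff it is r.e. in $K$. The set $\{e\mid W_e\text{ is finite}\}$ is $\Sigma_2$. The set $\{e\mid W_e\text{ is cofinite}\}$ is $\Sigma_3$-complete, and hence not $\Pi_3$.

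**Definition 1** [Gol67] A *text* for $L$ is a map $T:N\to N\cup\{\#\}$ whose *content*, the set of numbers in its range, is $L$. Its initial segment of length $n$ is $T[n]$.

The letters $\sigma,\tau$ denote finite sequences over $N\cup\{\#\}$, and $|\sigma|$ is the length of $\sigma$. We say that $\sigma$ is *over* $X$ if $\mathrm{content}(\sigma)\subseteq X$. A *learner* is a total map from finite inputs to grammars. It is recursive unless we say otherwise.

**Definition 2** [Gol67,CL82] Let $a\in N\cup\{*\}$.

(a) A sequence of grammars $e_0,e_1,\ldots$ is **Ex**-*correct* for $L$ if it converges to a grammar for $L$. It is $\mathbf{Bc}^a$-*correct* for $L$ if $W_{e_n}=^aL$ for almost all $n$.

(b) Let $\mathbf I$ be **Ex** or $\mathbf{Bc}^a$. Then $\mathcal L\in\mathbf{TxtI}$ if there is a learner $\mathbf M$ such that $(\mathbf M(T[n]))_{n\in N}$ is $\mathbf I$-correct for $L$ whenever $T$ is a text for some $L\in\mathcal L$.

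(c) **InfI** is defined in the same way, with the characteristic function of $L$ in place of $T$.

Appending $[A]$ to a criterion allows the learner to use the oracle $A$. The following known facts are needed only in Section 6.

**Proposition 3** [CL82,CS83] *Let $n\in N$.*

*(a)* $\mathbf{TxtBc}^n\subsetneq\mathbf{TxtBc}^{n+1}$.

*(b)* $\mathbf{TxtBc}^1\not\subseteq\mathbf{InfBc}^0$.

*(c)* $\mathcal E\notin\mathbf{InfBc}^n$.

## 3 Learning with Counterexamples below a Horizon

We first specify how far the teacher looks.

**Definition 4** A *horizon* is a recursive function $h:N\times N\to N\cup\{\infty\}$ that is non-decreasing in both arguments. It is *bounded* if some natural number bounds all its values, and *unbounded* otherwise. We put
$$\hat h(m)=\sup_n h(m,n).$$

The function $\hat h$ is non-decreasing, but need not be recursive.

**Definition 5** Let $h$ be a horizon and $T$ a text for $L$. In *round* $n$, a learner $\mathbf M$ outputs $e_n=\mathbf M(T[n],T'[n])$. The teacher's reply $T'(n)$ is an element of
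$$(W_{e_n}-L)\cap[0,b_n],\qquad\text{where } b_n=h(\max(\mathrm{content}(T[n])),n),$$
or is $\#$ if this set is empty. Let $\mathbf I$ be **Ex** or $\mathbf{Bc}^a$.

(a) $\mathbf M$ $\mathbf{NC}_h\mathbf I$-*identifies* $\mathcal L$ if $(e_n)$ is $\mathbf I$-correct for $L$, for every $L\in\mathcal L$, every text for $L$, and every choice of replies.

(b) $\mathbf M$ $\mathbf{LNC}_h\mathbf I$-*identifies* $\mathcal L$ if the same holds when the teacher always chooses the least available counterexample.

(c) $\mathbf{NC}_h\mathbf I$ and $\mathbf{LNC}_h\mathbf I$ are the collections of classes so identified by some learner.

The models **NC**, **BNC** and $\mathbf{BF}^f\mathbf{NC}$ of [JK08] are given by the horizons $h(m,n)=\infty$, $h(m,n)=m$ and $h(m,n)=f(m)$, respectively. In the last model, $f$ is recursive and non-decreasing, with $f(m)\ge m$. All three horizons are unbounded.

The next model gives the learner less information and demands more accuracy.

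**Definition 6** Let $P\subseteq N$ be infinite. A *bit learner* reads a text $T$ for $L$ and a sequence $\rho$ of bits, and outputs $e_n=\mathbf M(T[n],\rho[n])$ in round $n$. Given bounds $b_n\in N\cup\{\infty\}$, the *true bit* of round $n$ is $1$ if $(W_{e_n}-L)\cap[0,b_n]\ne\emptyset$, and $0$ otherwise.

(a) Let $\lambda_k$ count the rounds $n$, among the first $k$ elements of $P$, in which $\rho(n)$ is not the true bit. We call $\rho$ *$P$-admissible* if $\limsup_k\lambda_k/k<1/2$.

(b) The run is *$P$-successful* if there is a grammar $g$ for $L$ such that $e_n=g$ for almost all $n\notin P$, and $W_{e_n}\in\{L,L^+\}$ for almost all $n\in P$.

(c) $\mathbf M$ *$P$-frugally identifies $\mathcal L$ with horizon $h$* if, for the bounds $b_n$ of Definition 5, the run is $P$-successful for every $L\in\mathcal L$, every text for $L$, and every $P$-admissible $\rho$.

Nothing is assumed about the bits outside $P$. Frugal identification implies $\mathbf{NC}_h\mathbf{Bc}^1$-identification: read every counterexample as $1$ and $\#$ as $0$.

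## 4 Locking Sequences and Covers

A finite subset $D$ of $L$ causes difficulty if, as long as the data come from $D$, the teacher behaves in the same way for the targets $D$ and $L$.

**Definition 7** Let $h$ be a horizon.

(a) A finite set $D$ is an *$h$-shadow* of $L$ if $L\cap[0,\hat h(\max(D))]\subseteq D\subseteq L$.

(b) A family $\mathcal S\subseteq\mathrm{FIN}$ is an *$h$-cover* of $\mathcal L$ if every finite member of $\mathcal L$ belongs to $\mathcal S$, and every infinite member of $\mathcal L$ has only finitely many $h$-shadows in $\mathcal S$.

For $h(m,n)=m$, the nonempty shadows of $L$ are the nonempty sets $L\cap[0,k]$. For $h=\infty$, an infinite language has no shadows.

The following theorem extracts a cover from any successful learner.

**Theorem 8** *Suppose $h$ is an unbounded horizon and $\mathbf M$, not necessarily recursive, $\mathbf{LNC}_h\mathbf{Bc}^*$-identifies $\mathcal L$. Then $\mathcal L$ has an $h$-cover. If $\mathbf M$ is recursive in $K$, then $\mathcal L$ has a $\Sigma_2$ $h$-cover.*

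PROOF. Informally, we keep only one feature of each conjecture: whether it generates a finite set. We put $D$ into the cover if no short sequence over $D$ locks $\mathbf M$ into infinite conjectures. (Searching the sequences over a finite set for a locking sequence is a familiar device; see [Ful90].)

For a language $X$ and a sequence $\sigma$ over $X$, let $\mathbf M_X(\sigma)$ be the conjecture of $\mathbf M$ in round $|\sigma|$ when the target is $X$, the text begins with $\sigma$, and least counterexamples are given. We first observe:
$$\text{if $D$ is an $h$-shadow of $L$ and $\sigma$ is over $D$, then }\mathbf M_D(\sigma)=\mathbf M_L(\sigma).\tag{1}$$
Indeed, every bound used along $\sigma$ is at most $\hat h(\max(D))$, and $D$ and $L$ agree on $[0,\hat h(\max(D))]$. By induction on the rounds, the two runs have the same conjectures and replies.

Let $\mathcal S$ consist of the finite sets $D$ with the following property:

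> every $\sigma$ over $D$ with $|\sigma|\le\max(D)$ has an extension $\tau$ over $D$ such that $W_{\mathbf M_D(\tau)}$ is finite.

Suppose $D\in\mathcal L$ is finite. Every $\sigma$ over $D$ extends to a text for $D$. On this text almost all conjectures generate finite variants of $D$, which are finite. So $D\in\mathcal S$.

Suppose $L\in\mathcal L$ is infinite. We claim that there is a sequence $\sigma$ over $L$ such that
$$W_{\mathbf M_L(\tau)}\text{ is infinite for every extension $\tau$ of $\sigma$ over $L$.}\tag{2}$$
Otherwise, list $L$ as $x_0,x_1,\ldots$ and let $\tau_0$ be empty. Choose $\tau_{j+1}$ over $L$ extending $\tau_jx_j$, with $W_{\mathbf M_L(\tau_{j+1})}$ finite. The union of the $\tau_j$ is a text for $L$ on which infinitely many conjectures generate finite sets. This contradicts $\mathbf{Bc}^*$-correctness.

Fix $\sigma$ as in (2). Since $h$ is unbounded, there is an $m\ge|\sigma|$ with $\hat h(m)\ge\max(\mathrm{content}(\sigma))$. Let $D$ be an $h$-shadow of $L$ with $\max(D)\ge m$. Then $\sigma$ is over $D$ and $|\sigma|\le\max(D)$. By (1) and (2), $D\notin\mathcal S$. Only finitely many finite sets have maximum below $m$. Hence $\mathcal S$ is an $h$-cover.

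Finally, suppose $\mathbf M$ is recursive in $K$. For finite $D$, the set $(W_e-D)\cap[0,b]$ is r.e. uniformly in $e$, $D$ and $b\in N\cup\{\infty\}$. With oracle $K$ we can decide whether it is empty and, if not, find its minimum. Thus $\mathbf M_D(\tau)$ is computable in $K$ from $D$ and $\tau$. Finiteness of $W_e$ is r.e. in $K$. Therefore the existence of a suitable $\tau$, given $D$ and $\sigma$, is r.e. in $K$. Membership of $D$ in $\mathcal S$ is the conjunction of these conditions over a finite list of sequences $\sigma$ computed from $D$. So $\mathcal S$ is r.e. in $K$, that is, $\Sigma_2$. ∎

## 5 Bc-type Learning with One Error

We now turn a cover into a learner. Until the end of the proof of Theorem 11, fix an unbounded horizon $h$, a class $\mathcal L$, and a $\Sigma_2$ $h$-cover $\mathcal S$ of $\mathcal L$. Choose a recursive predicate $R$ such that $D\in\mathcal S$ iff $(\exists u)(\forall v)R(D,u,v)$. Define
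$$Q(i,D,s)\iff(\exists u\le s)(\forall v)R(D,u,v)\ \text{ and }\ W_i\cap[0,\hat h(\max(D))]\subseteq D.$$
The negation of $Q$ is r.e., since it says that
$$(\forall u\le s)(\exists v)\neg R(D,u,v)\quad\text{or}\quad(\exists n)(\exists y\in W_i-D)[y\le h(\max(D),n)].$$

Put $r(L)=\infty$ for infinite $L$, and $r(L)=\hat h(\max(L))$ for finite $L$. Since $h$ is monotone and unbounded, the bounds $b_n$ of Definition 5 converge to $r(L)$ on every text for $L$.

Our learners keep a pair $(i,g)$, consisting of a candidate grammar $i$ and a current grammar $g$. Given the data $D$ and three bits, the next pair is
$$\mathrm{Next}(i,D,\alpha,\beta,\gamma)=
\begin{cases}
(i+1,\,i+1),&\text{if }\alpha=1\text{ or }\beta=0;\\
(i,\,\mathrm{gram}(D)),&\text{if }\alpha=0,\ \beta=1,\ \gamma=0;\\
(i,\,i),&\text{if }\alpha=0,\ \beta=1,\ \gamma=1.
\end{cases}$$
Intuitively, $\alpha=1$ reports a counterexample to $g$, $\beta=1$ reports that $D\subseteq W_i$, and $\gamma=1$ reports that $Q$ fails. The next lemma says how accurate these reports have to be. It allows an arbitrary finite initial period, which is why false answers will do no lasting harm.

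**Lemma 9** *Let $L\in\mathcal L$ and $r=r(L)$. Let $D_0\subseteq D_1\subseteq\cdots$ be finite sets with union $L$. Suppose that*
$$(i_{s+1},g_{s+1})=\mathrm{Next}(i_s,D_s,\alpha_s,\beta_s,\gamma_s)$$
*for almost all $s$, and that the following hold.*

*(i) For almost all $s$, if $\alpha_s=1$ then $W_{g_s}\not\subseteq L$.*

*(ii) For each $y\in[0,r]-L$ and almost all $s$, if $y\in W_{g_s}$ then $\alpha_s=1$.*

*(iii) For almost all $s$, if $D_s\subseteq W_{i_s}$ then $\beta_s=1$, and if $Q(i_s,D_s,s)$ fails then $\gamma_s=1$.*

*(iv) For almost all $s$, if $W_{g_s}\cap[0,r]\subseteq L$ then both implications in (iii) are equivalences.*

*Then $(g_s)$ converges to a grammar for $L$.*

PROOF. By the definition of Next, for all large $s$ we have $i_{s+1}\in\{i_s,i_s+1\}$ and
$$g_s=i_s\quad\text{or}\quad W_{g_s}\subseteq L.\tag{3}$$
If $s$ is large and $W_{i_s}=L$, then $\alpha_s=0$ by (3) and (i), and $\beta_s=1$ by (iii). So $i_{s+1}=i_s$. As $L$ has arbitrarily large grammars, $(i_s)$ converges to some $i$. Consequently,
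$$\alpha_s=0\text{ and }\beta_s=1\text{ for all large }s.\tag{4}$$

We claim that
$$W_i\cap[0,r]\subseteq L.\tag{5}$$
Suppose that $y\in(W_i-L)\cap[0,r]$. Then $y\le\hat h(\max(D_s))$ for all large $s$. For finite $L$ this holds because $D_s=L$, and for infinite $L$ because $h$ is unbounded. Since $y\notin D_s$, the predicate $Q(i,D_s,s)$ fails. By (iii) and (4), $g_{s+1}=i$ for all large $s$. Now (ii) gives $\alpha_s=1$ for all large $s$, contrary to (4). This proves (5).

By (3) and (5), condition (iv) applies to all large $s$. So (4) gives $D_s\subseteq W_i$ for all large $s$, and thus $L\subseteq W_i$.

*Case 1*: $L$ is finite.

Then $L\in\mathcal S$. Together with (5), this shows that $D_s=L$ and $Q(i,L,s)$ holds for all large $s$. By (iv), $\gamma_s=0$. So $g_{s+1}=\mathrm{gram}(L)$ for all large $s$.

*Case 2*: $L$ is infinite.

Then $r=\infty$, so $W_i=L$. If $Q(i,D_s,s)$ holds, then $D_s$ is an $h$-shadow of $L$ in $\mathcal S$. There are finitely many such shadows, and $\max(D_s)\to\infty$. Hence, for all large $s$, $Q(i,D_s,s)$ fails, $\gamma_s=1$, and $g_{s+1}=i$. ∎

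With the halting oracle, the three bits are directly available.

**Proposition 10** $\mathcal L\in\mathbf{NC}_h\mathbf{Ex}[K]$.

PROOF. Start with $(i_0,g_0)=(0,0)$, and output $g_s$ in round $s$. Let $D_s=\mathrm{content}(T[s])$, and let $\alpha_s=1$ iff the reply in round $s$ is a counterexample. Using $K$, set $\beta_s=1$ iff $D_s\subseteq W_{i_s}$, and $\gamma_s=1$ iff $Q(i_s,D_s,s)$ fails. Then apply Next. Conditions (i), (iii) and (iv) of Lemma 9 are immediate. Condition (ii) holds because the teacher's bounds converge to $r(L)$. ∎

We next remove the oracle, at the price of one occasional error. The learner does not need to know the individual bounds used by the teacher.

**Theorem 11** *For every infinite recursive set $P$ there is a recursive bit learner with the following property. If $T$ is a text for $L\in\mathcal L$, the bounds $b_n$ form any sequence converging to $r(L)$, and $\rho$ is $P$-admissible, then the run is $P$-successful. In particular, the learner $P$-frugally identifies $\mathcal L$ with horizon $h$.*

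PROOF. The informal idea is as follows. Suppose the least non-member $c$ of $L$ is within the teacher's reach. Then the learner can ask an r.e. question by adding $c$ to its current language iff the answer is positive. If $c$ is out of reach or does not exist, the teacher has nothing to report. But then $L$ is $N$ or a shadow of $N$, and a finite amount of information about $\mathcal S$ suffices to learn $L$. Each question is repeated many times, and the majority answer is taken.

We first define a recursive function $\mathrm{default}$ on FIN. If $N\notin\mathcal L$, let $\mathrm{default}(D)=\mathrm{gram}(D)$. If $N\in\mathcal L$, fix $d$ exceeding the maximum of each of the finitely many $h$-shadows of $N$ in $\mathcal S$. In this case let $\mathrm{default}(D)$ be a fixed grammar for $N$ if $\max(D)\ge d$, and $\mathrm{gram}(D)$ otherwise.

Split $P$ into consecutive blocks $P_0,P_1,\ldots$, where $P_k$ has $3^{k^2}$ elements. Put $n_0=0$ and $n_{s+1}=1+\max(P_{4s+3})$. Stage $s$ occupies the rounds $n$ with $n_s\le n<n_{s+1}$. Initially $(i_0,g_0)=(0,0)$.

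Stage $s$

1. Let $D_s=\mathrm{content}(T[n_s])$ and $c_s=\min(N-D_s)$.
2. Compute grammars for the languages
$$X_{s,0}=W_{g_s}\cup\{c_s\},\qquad X_{s,1}=W_{g_s},$$
$$X_{s,2}=\begin{cases}W_{g_s}\cup\{c_s\},&\text{if }D_s\subseteq W_{i_s};\\ W_{g_s},&\text{otherwise,}\end{cases}
\qquad
X_{s,3}=\begin{cases}W_{g_s}\cup\{c_s\},&\text{if }\neg Q(i_s,D_s,s);\\ W_{g_s},&\text{otherwise.}\end{cases}$$
(This is effective, since both conditions for adding $c_s$ are r.e.)
3. For $j\le3$, output the grammar for $X_{s,j}$ in all rounds of $P_{4s+j}$. In the other rounds of the stage, output $g_s$.
4. Let $\nu_s,\alpha_s,\beta_s,\gamma_s$ be the majority values of $\rho$ on $P_{4s},P_{4s+1},P_{4s+2},P_{4s+3}$, respectively.
5. If $\nu_s=0$, let $(i_{s+1},g_{s+1})=(i_s,\mathrm{default}(D_s))$. Otherwise, let $(i_{s+1},g_{s+1})=\mathrm{Next}(i_s,D_s,\alpha_s,\beta_s,\gamma_s)$.

End stage $s$

Fix $L$, $T$, $(b_n)$ and $\rho$ as in the statement, and write $r=r(L)$. The ratio $\mathrm{card}(P_0\cup\cdots\cup P_k)/\mathrm{card}(P_k)$ is at most $1+k3^{1-2k}$, and so tends to $1$. By admissibility, for almost all $k$, fewer than half of the bits in $P_k$ are false. The majority value occurs in more than half of the rounds of $P_k$. Hence it equals the true bit of at least one round of $P_k$. Since $b_n\to r$, we obtain the following for each $j\le3$.

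(A) For almost all $s$, if the majority on $P_{4s+j}$ is $1$, then $(X_{s,j}-L)\cap[0,r]\ne\emptyset$.

(B) For each $y\in[0,r]-L$ and almost all $s$, if $y\in X_{s,j}$, then the majority on $P_{4s+j}$ is $1$.

We show that $(g_s)$ converges to a grammar for $L$.

*Case 1*: $[0,r]\subseteq L$.

By (A), for almost all $s$ we have $\nu_s=0$, and so $g_{s+1}=\mathrm{default}(D_s)$. If $L$ is infinite, then $L=N$, and $\mathrm{default}(D_s)$ is eventually the fixed grammar for $N$. If $L$ is finite, then $L$ is an $h$-shadow of $N$ and belongs to $\mathcal S$. Thus $\mathrm{default}(L)=\mathrm{gram}(L)$, whether or not $N\in\mathcal L$, and eventually $D_s=L$.

*Case 2*: $[0,r]\not\subseteq L$.

Let $c=\min(N-L)$. Then $c\le r$, and $c_s=c$ for almost all $s$. By (B), for almost all $s$ we have $\nu_s=1$, so Next is applied. We check the conditions of Lemma 9.

Conditions (i) and (ii) follow from (A) and (B) for $j=1$. Condition (iii) follows from (B) for $y=c$ and $j=2,3$. For (iv), let $s$ be large and $W_{g_s}\cap[0,r]\subseteq L$. If $\beta_s=1$, then (A) gives $X_{s,2}\ne W_{g_s}$, so $D_s\subseteq W_{i_s}$. If $\gamma_s=1$, then (A) gives $X_{s,3}\ne W_{g_s}$, so $Q(i_s,D_s,s)$ fails. Thus Lemma 9 applies.

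In both cases $(g_s)$ converges to a grammar $g$ for $L$, and $g$ is output in almost all rounds outside $P$. For almost all $s$, each $X_{s,j}$ is $L$ or $L\cup\{c_s\}$, and $L\cup\{c_s\}=L^+$. The run is therefore $P$-successful. ∎

We can now state the main result.

**Theorem 12** *Suppose $h$ is an unbounded horizon and $\mathcal L\subseteq\mathcal E$. The following are equivalent.*

*(a) $\mathcal L$ has a $\Sigma_2$ $h$-cover.*

*(b) For every infinite recursive $P$, some recursive learner $P$-frugally identifies $\mathcal L$ with horizon $h$.*

*(c) $\mathcal L\in\mathbf{NC}_h\mathbf{Bc}^1$.*

*(d) $\mathcal L\in\mathbf{NC}_h\mathbf{Bc}^*$.*

*(e) $\mathcal L\in\mathbf{NC}_h\mathbf{Ex}[K]$.*

*(f) $\mathcal L\in\mathbf{LNC}_h\mathbf{Bc}^*[K]$.*

PROOF. Theorem 11 gives (a)⇒(b), and Proposition 10 gives (a)⇒(e). The implications (b)⇒(c)⇒(d)⇒(f) and (e)⇒(f) follow from the definitions. Theorem 8 gives (f)⇒(a). ∎

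The first consequence weakens the teacher and strengthens the conclusion in the theorem $\mathcal E\in\mathbf{NCBc}^1$.

**Corollary 13** *For every infinite recursive $P$ there is one recursive bit learner whose run is $P$-successful for every r.e. language, every text for it, every sequence of bounds $b_n\to\infty$ (recursive or not), and every $P$-admissible sequence of answers.*

PROOF. For $h=\infty$, FIN is an $h$-cover of $\mathcal E$, and $r(L)=\infty$ for all $L$. Apply Theorem 11. ∎

For example, let $f$ be recursive, non-decreasing and unbounded. One can choose $P$ with $\mathrm{card}(P\cap[0,n])\le\sqrt{f(n)}$ for all $n$. Then only $o(f(n))$ of the first $n$ conjectures contain any error.

The next consequence answers both open questions of [JK08].

**Corollary 14** *(a) $\mathbf{BNCBc}^1=\mathbf{BNCBc}^2=\cdots=\mathbf{BNCBc}^*=\mathbf{BNCEx}[K]$. The same equalities hold for each model $\mathbf{BF}^f\mathbf{NC}$.*

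*(b) $\mathbf{TxtBc}^*[K]\subseteq\mathbf{NC}_h\mathbf{Bc}^1$ for every unbounded horizon $h$. In particular, $\mathbf{TxtBc}^*\subseteq\mathbf{BNCBc}^1$.*

PROOF. For (a), apply Theorem 12 with $h(m,n)=m$ or $h(m,n)=f(m)$. For (b), a learner from texts can ignore the teacher, so (f) of Theorem 12 holds. ∎

For effectively given classes, a recursive learner with one error can do whatever any learner can do. Recall that a class is *uniformly r.e.* if it has the form $\{W_{f(j)}\mid j\in N\}$ with $f$ recursive.

**Corollary 15** *Suppose $h$ is an unbounded horizon and $\mathcal L\cap\mathrm{FIN}$ is $\Sigma_2$, as is the case for every uniformly r.e. class $\mathcal L$. The following are equivalent.*

*(a) $\mathcal L\in\mathbf{NC}_h\mathbf{Bc}^1$.*

*(b) Some learner, not necessarily recursive, $\mathbf{LNC}_h\mathbf{Bc}^*$-identifies $\mathcal L$.*

*(c) No infinite member of $\mathcal L$ has infinitely many $h$-shadows in $\mathcal L$.*

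PROOF. The predicate $(\exists j)[W_{f(j)}=D]$ is $\Sigma_2$, which justifies the remark about uniformly r.e. classes. Clearly (a) implies (b). By Theorem 8, (b) yields an $h$-cover. It contains $\mathcal L\cap\mathrm{FIN}$, so (c) holds. If (c) holds, then $\mathcal L\cap\mathrm{FIN}$ is a $\Sigma_2$ $h$-cover, and Theorem 12 gives (a). ∎

We now determine how far the teacher must look for all of $\mathcal E$ to be learnable. Call $\hat h$ *dominant* if, for every recursive $f:N\to N$, we have $\hat h(m)\ge f(m)$ for almost all $m$.

**Theorem 16** *Suppose $h$ is an unbounded horizon. If $\hat h$ is dominant, then $\mathcal E\in\mathbf{NC}_h\mathbf{Bc}^1$. Otherwise no learner, recursive or not, $\mathbf{LNC}_h\mathbf{Bc}^*$-identifies $\mathcal E$.*

PROOF. By Corollary 15, it suffices to show that $\hat h$ is dominant iff every infinite r.e. language has only finitely many $h$-shadows.

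Suppose $\hat h$ is dominant and $L$ is infinite. Let $f(m)$ be the first number greater than $m$ in a fixed recursive enumeration of $L$. If $D$ is an $h$-shadow of $L$ and $m=\max(D)$, then $f(m)\in L-D$, so $\hat h(m)<f(m)$. This leaves finitely many values of $m$, and hence finitely many $D$.

Conversely, suppose $\hat h(m)<f(m)$ for infinitely many $m$, with $f$ recursive. We may assume that $f$ is strictly increasing and $f(m)>m$. Let $x_0=0$ and $x_{j+1}=f(x_j)$. If $x_j\le m<x_{j+1}$ and $\hat h(m)<f(m)$, then
$$\hat h(x_j)\le\hat h(m)<f(m)<x_{j+2}.$$
So $\hat h(x_j)<x_{j+2}$ for infinitely many $j$ of one parity. Let $L$ consist of all $x_j$ whose index has that parity. Then $L$ is infinite and recursive, and $L\cap[0,x_j]$ is an $h$-shadow of $L$ for infinitely many such $j$. ∎

In particular, the teacher's search may stay bounded on every finite target. For
$$h(m,n)=\max(\{\varphi_i(x)\mid i,x\le m,\ \Phi_i(x)\le n\}),$$
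the function $\hat h$ is everywhere finite and dominant.

## 6 Limitations of Learning with One Error

The erroneous conjectures of our learner can be made very rare. The next proposition, which adapts [JK08, Proposition 44(b)], shows that they cannot be made to stop.

**Proposition 17** *Let $h$ be a horizon and $a\in N$. Suppose $\mathbf M$ $\mathbf{LNC}_h\mathbf{Bc}^a$-identifies $\mathcal L$ and receives only finitely many counterexamples on each text for a member of $\mathcal L$. Then $\mathcal L\in\mathbf{InfBc}^a$. In particular, $\mathcal L\ne\mathcal E$.*

PROOF. For $L\in\mathcal L$, let $T(x)=x$ if $x\in L$, and $T(x)=\#$ otherwise. Given the characteristic function of $L$ below $s$, simulate $\mathbf M$ on $T[s]$. Answer a conjecture $e$ in round $n<s$ with the least element of $(W_{e,s}-L)\cap[0,b_n]$, or with $\#$ if there is none. Output the conjecture of round $s$.

The true run on $T$ contains finitely many counterexamples. For large $s$, each of them lies in $W_{e,s}$, where $e$ is the conjecture it refutes. By induction on the rounds, the simulation then agrees with the true run. So almost all outputs are correct up to $a$ errors. The last assertion follows from Proposition 3(c). ∎

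This lets us describe the error hierarchy for every horizon.

**Theorem 18** *Let $h$ be a horizon.*

*(a) If $h$ is unbounded, then $\mathbf{NC}_h\mathbf{Bc}^0\subsetneq\mathbf{NC}_h\mathbf{Bc}^1=\mathbf{NC}_h\mathbf{Bc}^*$.*

*(b) If $h$ is bounded, then $\mathbf{NC}_h\mathbf{Bc}^n\subsetneq\mathbf{NC}_h\mathbf{Bc}^{n+1}$ for all $n\in N$.*

PROOF. (a) The equality is part of Theorem 12. A $\mathbf{Bc}^0$-correct run contains finitely many counterexamples, so $\mathbf{NC}_h\mathbf{Bc}^0\subseteq\mathbf{InfBc}^0$ by Proposition 17. Since $\mathbf{TxtBc}^1\subseteq\mathbf{NC}_h\mathbf{Bc}^1$, strictness follows from Proposition 3(b).

(b) Let $b\in N$ bound $h$. Put $\tilde L=[0,b]\cup\{x+b+1\mid x\in L\}$ and $\tilde{\mathcal L}=\{\tilde L\mid L\in\mathcal L\}$. On a target $\tilde L$ every reply is $\#$. Thus $\tilde{\mathcal L}\in\mathbf{NC}_h\mathbf{Bc}^n$ iff $\tilde{\mathcal L}\in\mathbf{TxtBc}^n$. Texts and conjectures can be translated effectively between $L$ and $\tilde L$, in both directions, without increasing the number of errors. So the latter condition is equivalent to $\mathcal L\in\mathbf{TxtBc}^n$. Now apply Proposition 3(a). ∎

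Next we show that the strict inequality in Definition 6(a) is needed, even for the horizon $\infty$.

**Theorem 19** *Let $P$ be infinite, let $b_n=\infty$ for all $n$, and let $\mathbf M$ be a bit learner, recursive or not. There are a language $L\in\mathrm{INIT}\cup\{N\}$, a text for $L$, and a sequence $\rho$ with $\lambda_k/k\to1/2$, on which the conjectures of $\mathbf M$ are not $\mathbf{Bc}^*$-correct for $L$.*

PROOF. Suppose otherwise, and let $\rho$ consist of independent fair random bits. Fix $L\in\mathrm{INIT}\cup\{N\}$ and a text for $L$. The true bit of round $n$ is determined by $\rho[n]$. Hence the events "$\rho(n)$ is false" are independent, each with probability $1/2$. By the strong law of large numbers, $\lambda_k/k\to1/2$ almost surely. So, on each fixed text for such an $L$, the conjectures are almost surely $\mathbf{Bc}^*$-correct.

We now follow Gold's diagonalization [Gol67]. Let $\sigma_0$ be empty. Given $\sigma_k$ with content $\{x\mid x<k\}$, consider the text $\sigma_k\,k\,\#\#\cdots$ for $[0,k]$. On this text, the probability that the conjecture of round $n$ generates a finite set tends to $1$. Choose an initial segment $\sigma_{k+1}$ of this text, extending $\sigma_k\,k$, at whose end the probability is at least $1/2$.

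The union of the $\sigma_k$ is a text for $N$ that does not depend on $\rho$. If each event in a sequence has probability at least $1/2$, then infinitely many of them occur with probability at least $1/2$. So, with probability at least $1/2$, infinitely many conjectures on this text generate finite sets. This is a contradiction. ∎

Finally, the complexity of the cover matters. Part (a) below shows that $\Sigma_2$ cannot be lowered in Theorem 12. Part (b) shows that it cannot be raised, and that $K$ cannot be replaced by $K'$.

**Theorem 20** *Let $h(m,n)=m$.*

*(a) Some class in $\mathbf{BNCBc}^1$ has no $\Pi_2$ $h$-cover.*

*(b) Some class in $\mathbf{TxtEx}[K']$ has a $\Pi_2$ $h$-cover, but is not in $\mathbf{BNCBc}^*[K]$.*

PROOF. Let $C_e=\{\langle e,x\rangle\mid x\in N\}$ and $F_{e,n}=\{\langle e,x\rangle\mid x\le n\}$. The nonempty $h$-shadows of $C_e$ are exactly the sets $F_{e,n}$.

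(a) Let $W_e^K$ be the $e$-th set r.e. in $K$, and put
$$\mathcal L_1=\{F_{e,n}\mid n\in W_e^K\}\cup\{C_e\mid W_e^K\text{ is finite}\}.$$
The finite members of $\mathcal L_1$ form a $\Sigma_2$ $h$-cover, so $\mathcal L_1\in\mathbf{BNCBc}^1$.

Suppose $\mathcal S$ is a $\Pi_2$ $h$-cover of $\mathcal L_1$. By the recursion theorem relative to $K$, there is an $e$ with $W_e^K=\{n\mid F_{e,n}\notin\mathcal S\}$. If $n\in W_e^K$, then $F_{e,n}$ is a finite member of $\mathcal L_1$ outside $\mathcal S$, which is impossible. So $W_e^K=\emptyset$. But then $C_e\in\mathcal L_1$ and every $F_{e,n}$ belongs to $\mathcal S$, a contradiction.

(b) Put
$$\mathcal L_2=\{F_{e,n}\mid(\forall x\ge n)[x\in W_e]\}\cup\{C_e\mid W_e\text{ is not cofinite}\}.$$
The finite members of $\mathcal L_2$ form a $\Pi_2$ family, and none of them is contained in an infinite member. So they form an $h$-cover.

A learner with oracle $K'$ can test whether the current content $D$ belongs to $\mathcal L_2$. If it does, or if $D=\emptyset$, the learner outputs $\mathrm{gram}(D)$. Otherwise it outputs a fixed grammar for the set $C_e$ containing $\min(D)$. This shows that $\mathcal L_2\in\mathbf{TxtEx}[K']$.

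If $\mathcal S$ is any $h$-cover of $\mathcal L_2$, then
$$W_e\text{ is cofinite}\iff(\forall m)(\exists n\ge m)[F_{e,n}\in\mathcal S].$$
For a $\Sigma_2$ family $\mathcal S$ the right side is $\Pi_3$, which is impossible. By Theorem 8, $\mathcal L_2\notin\mathbf{BNCBc}^*[K]$. ∎

Our proofs use the recursiveness of $h$ to simulate the teacher and to enumerate the negation of $Q$. This leaves the following problem.

Open Question: Does $\mathbf{NC}_h\mathbf{Bc}^1=\mathbf{NC}_h\mathbf{Bc}^*$ hold for every monotone unbounded $h$, recursive or not?

## 7 Conclusions

We have characterized behaviourally correct learning with errors from positive data and negative counterexamples, for every unbounded horizon. The first error is worth exactly as much as the halting oracle is to a syntactically convergent learner. After it, neither more errors, nor least counterexamples, nor the halting oracle itself enlarges the collection of learnable classes. The full power is already available from rare and partly false yes/no answers.

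Two obstacles to learning remain. One is combinatorial: an infinite language may have infinitely many shadows in the class. The other is computational: a cover may exist although no $\Sigma_2$ cover does. For uniformly r.e. classes only the first can occur. For $\mathcal E$, it disappears exactly when the limiting horizon dominates every recursive function.
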